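# Packet Drops Reveal the Network: Identifying a Directed Topology from the Ratio Consensus Iterates of a Single Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running-sum ratio consensus computes exact averages over directed networks whose links drop packets. The ratio of its two iterates converges, while the iterates themselves keep fluctuating. This paper shows that the fluctuations at a single node determine the whole network. We assume a fixed strongly connected graph, constant positive column-stochastic weights, nodes that never lose their own share, and initial values with nonzero sum. We also assume that every finite drop pattern eventually occurs, which holds almost surely for independent drops with probabilities strictly between zero and one. Then the infinite scalar sequence of iterates at any one node determines the graph and all its weights, up to relabeling. The observer injects no signal and knows neither the network size, nor the drops, nor their statistics. For almost every choice of link weights, and with the usual initialization, the two iterations together also determine every past drop and every initial value. These are identifiability results and carry no time bound. For independent drops, we also give a second-moment formula for the number of nodes, with an explicit sample bound. Finally, we show that moments of order linear in the number of nodes can be needed to determine the graph.

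## I. Introduction

A basic question about a distributed algorithm is how much each component learns by taking part in it. The answer tells a designer what can be computed, and it tells an operator what is disclosed. For linear iterations over reliable links, the answer can be very little. In ratio consensus, or push-sum [4], each node runs two copies of a linear iteration, one started from the data and one from the all-ones vector, and divides the first by the second. On a regular graph with uniform weights, the second iterate is identically one, whatever the size and shape of the graph.

Domínguez-García, Hadjicostis and Vaidya [1]–[3] made this double iteration robust to packet drops by having the nodes transmit running sums. They observed in [1] that the two iterates then fluctuate without converging, and they used first and second moments to show that the fluctuations cancel in the ratio. The rate of this cancellation has since been expressed through Lyapunov exponents [5].

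This paper asks what the fluctuations themselves contain. We consider a fixed strongly connected network with constant positive weights, in which every finite pattern of drops eventually occurs. Links may drop packets, but a node always keeps its own share. This is the algorithm as first formulated in [1]; the variant with dropped self-packets, used there to ease the analysis, is not covered. We prove the following.

1. The exact, infinite sequence of iterates at one node determines the directed graph, the weights, and the position of that node, provided the initial values have nonzero sum (Theorem 1). There are no exceptional graphs or weights.
2. If the link weights are algebraically independent and the second iteration starts from the all-ones vector, the two iterations also determine all drops and all initial values (Theorem 2).
3. Under independent drops, a node can obtain the network size from first and second moments of quantities it already handles. The time needed is polynomial in the size, a mixing time, and the reciprocals of the estimated quantities (Theorem 3).
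4. No fixed order of moments of a node's iterates determines every graph (Theorem 4).

In the literature on anonymous networks, covering arguments show that deterministic nodes with reliable links cannot learn the network size [6], [7]. Randomized algorithms can estimate it [8], and a protocol designed for the purpose could use packet drops as its random bits. Our results concern the existing linear iteration, with no change to any message. For reliable links, Sundaram and Hadjicostis [9] showed that almost all weights let a node recover every initial value, once the node has the relevant observability matrix. Theorem 2 is a counterpart in which that matrix is random and hidden and the graph is unknown.

Work on network identification usually gives the observer far more. The method of [10] measures the nodes of a consensus network while grounding them one at a time. The conditions of [11] concern the weights of a known graph. The closest result in this line is [12], where a single measured node identifies a strongly connected nonlinear network, but the graph is known and every node is excited. Linear systems with hidden switching were studied in [13] by comparing the ranges of observability matrices, and we borrow that idea in Lemma 5.

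In probability, Benjamini and Lovász [14] asked what a local observation of a random process reveals about the underlying graph. Return times of a random walk give spectral information [15]. Benjamini, Helman Tov and Zhukovskii [16] showed that the noisy voter model, seen at one vertex, distinguishes almost all pairs of graphs for almost all noise levels. They conjectured that it distinguishes all graphs other than stars. Theorem 1 is a complete reconstruction result of this kind for a different process, and it includes directed and weighted graphs. It does not settle their conjecture.

The main difficulty is that a competing network may explain the observations by an entirely different pattern of drops. We isolate patterns, called relays, that lose only one dimension of the state, so that a competitor must answer a relay with a relay. Comparing determinants forces the two relays to have the same waiting times. The resulting identity extends to waiting times of length zero, and these expose the links one at a time.

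Section II fixes the model. Section III describes the main result and gives examples. Section IV analyzes the drop patterns of a single network, and Section V compares two networks. Section VI treats moments, and Section VII lists open questions.

## II. Preliminaries

This section specifies the networks, the drops, and the algorithm.

### A. Network Communication Model

A *network* consists of a strongly connected directed graph $(V,E)$, without loops or parallel links, and weights $p_e>0$ for $e\in E$. Link $e$ goes from node $e^-$ to node $e^+$. We write $n=|V|\ge2$ and $m=|E|$, and we require the self-weights to be positive:
$$a_j:=1-\sum_{e:\,e^-=j}p_e>0 .$$
The column-stochastic matrix $P$ has entries $P_{jj}=a_j$ and $P_{e^+e^-}=p_e$, and zeros elsewhere. The *uniform weights* of [1] are those with $p_e=a_{e^-}$ for all $e$. A *rooted* network has a distinguished node $o$, the observer. Isomorphisms preserve links, weights and the root.

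Let $X_k\subseteq E$ be the set of links that deliver their packets in round $k$. A *word* is a finite sequence of subsets of $E$, called its letters. The sequence $(X_k)$ is *rich* if every word occurs in it as a consecutive block. Every word then occurs infinitely often.

By *independent drops* we mean that link $e$ delivers with probability $q_e\in(0,1)$, independently across links and rounds. Such a sequence is almost surely rich. The same is true of any correlated process in which every letter has conditional probability bounded away from zero, given the past.

### B. Robustified Double-Iteration Algorithm

In round $k$, link $e$ is offered the running sum $\sigma_e[k]$, and its receiver stores the last value heard, $\tau_e[k]$. With $\sigma_e[-1]=\tau_e[-1]=0$, the iteration is
$$
\begin{aligned}
\sigma_e[k]&=\sigma_e[k-1]+p_e\,z_{e^-}[k],\\
\tau_e[k]&=\begin{cases}\sigma_e[k],&e\in X_k,\\ \tau_e[k-1],&e\notin X_k,\end{cases}\\
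z_j[k+1]&=a_jz_j[k]+\sum_{e:\,e^+=j}\big(\tau_e[k]-\tau_e[k-1]\big).
\end{aligned}\tag{1}
$$
A second copy $y$ obeys the same equations with the same drops. For averaging, $y[0]$ holds the data, $z[0]=\mathbf 1$, and node $j$ uses $y_j[k]/z_j[k]$ as its estimate.

## III. Identification from a Single Node

Consider a run of (1) with total mass $\mu=\sum_jz_j[0]\neq0$. For $T\ge0$, let $\Omega_T$ be the set of limit points, as $k\to\infty$, of the windows
$$(z_o[k],z_o[k+1],\dots,z_o[k+T]).$$
These sets depend only on what node $o$ computes. They do not change if finitely many observations are discarded.

***Main Result:*** For rich drop sequences, the sets $\Omega_T$, $T\ge 0$, determine the rooted network up to isomorphism, among all networks of all sizes.

The formal statement is Theorem 1 in Section V.

### A. Examples

Take the triangular prism and the complete bipartite graph $K_{3,3}$, with bidirectional links, uniform weights, and $z[0]=\mathbf 1$. With reliable links, both give $z_o[k]=1$ for all $k$. With independent drops, however rare, the sequence $z_o$ almost surely distinguishes them from each other and from every other network.

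Some assumption on the drops is needed. A connected covering of a network reproduces any run of that network if the initial values and the drops are lifted to it. The lifted drop sequence is not rich.

Initial values cannot be recovered for all weights. On a complete graph with $n\ge 3$ and uniform weights, a lossless first round replaces every $y_j$ by the average and erases the rest. This is why Theorem 2, unlike Theorem 1, restricts the weights.

## IV. Analysis of the Drop Patterns

In this section we work with one rooted network. We first describe the sets $\Omega_T$, and then find the words that lose the least information.

### A. Vectorized Description

As in [1], [2], we give each link a buffer holding its undelivered mass $c_e[k]=\sigma_e[k-1]-\tau_e[k-1]$. Nodes and buffers are called *slots*, and there are $N=n+m$ of them. The state is $s=(z,c)\in\mathbb R^V\oplus\mathbb R^E$, and the unit vectors are $\delta_j$ and $\delta_e$.

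Put $\rho_e=p_e/(1-a_{e^-})$. For real $t$, define $A^t$ by
$$z_j\mapsto a_j^tz_j,\qquad c_e\mapsto c_e+\rho_e(1-a_{e^-}^t)\,z_{e^-}.\tag{2}$$
These maps form a one-parameter group and have a limit $A^\infty$. The matrix $A=A^1$ is diagonalizable with positive eigenvalues, and its determinant is $\Delta=\prod_ja_j$. Next, put
$$d_e=\delta_e-\delta_{e^+},\qquad F_X=I-\sum_{e\in X}d_e\delta_e^{\top},\qquad F_e=F_{\{e\}} .$$
The projection $F_X$ empties the buffers in $X$ into their receivers, and $F_XF_Y=F_{X\cup Y}$. Iteration (1) becomes
$$s[k+1]=F_{X_k}A\,s[k].\tag{3}$$
Both factors are column stochastic. We will sometimes read their columns as transition probabilities of a particle moving among the slots.

For a word $w$ of length $T$, let $M_ws$ be the state reached from $s$, and let $O_ws=(z_o[0],\dots,z_o[T])$ be the outputs along the way. Fix a link $e_*$ with $e_*^+=o$.

### B. The Limit Set

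Strong connectivity has the following consequence. If $Y\subseteq E$ is nonempty and the letter $E\setminus Y$ is repeated, a particle is eventually trapped in a buffer of $Y$. In particular,
$$(F_{E\setminus\{e_*\}}A)^k\to\delta_{e_*}\mathbf 1^\top.\tag{4}$$
Let $\mathcal S$ be the closure of $\{M_w\delta_{e_*}: w\text{ a word}\}$. It is compact, and every $M_w$ maps it into itself. Let
$$\mathcal B_T=\{O_ws:\ s\in\mathcal S,\ |w|=T\}.$$

**Lemma 1.** *For a rich drop sequence, $\Omega_T=\mu\mathcal B_T$.*

*Proof.* The maps in (3) do not increase the $\ell_1$ norm. By (4) and richness, the state comes arbitrarily close to $\mu\delta_{e_*}$, and afterwards it stays equally close to $\mu\mathcal S$. Hence $\Omega_T\subseteq\mu\mathcal B_T$.

Conversely, for any words $v$ and $w$, a long repetition of $E\setminus\{e_*\}$ followed by $vw$ occurs infinitely often. So $\mu O_wM_v\delta_{e_*}\in\Omega_{|w|}$, and this set is closed. ∎

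The set $\mathcal S$ may be thin, but it is large in the following algebraic sense.

**Lemma 2.** *The set $\mathcal S$ is not contained in a finite union of proper linear subspaces of $\mathbb R^N$.*

*Proof.* Descending chains of algebraic sets terminate. Hence there is a smallest finite union of subspaces $W=\bigcup_iW_i$ containing $\mathcal S$, which we write with no $W_i$ contained in another.

The preimage of $W$ under $F_XA$ is also a finite union of subspaces containing $\mathcal S$, so $F_XAW\subseteq W$. The chain $W\supseteq AW\supseteq A^2W\supseteq\cdots$ terminates, so $AW=W$. It follows that $F_fW\subseteq W$ for every link $f$, and that $A$ permutes the $W_i$. Some power of $A$ therefore fixes every $W_i$. Since $A$ is diagonalizable with positive eigenvalues, it is a polynomial in that power. Thus every $W_i$ is $A$-invariant.

List the links as $f_1,\dots,f_m$ and fix $\varepsilon>0$. Start from a state of $\mathcal S$ with all $z_j>0$, obtained from $\delta_{e_*}$ by $n$ lossless rounds. The $z_j$ stay positive under any further word. For $l=1,\dots,m$ in turn, repeat the letter $E\setminus\{f_1,\dots,f_l\}$ until the mass outside these $l$ buffers is at most $\varepsilon c_{f_l}$. Each inequality persists in later phases, and also after applying $A^\infty$. Call the final state $s_\varepsilon$.

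One subspace $W_i$ contains $s_\varepsilon$, and hence $A^\infty s_\varepsilon\in\mathbb R^E$, for a sequence $\varepsilon\to0$. No nonzero linear form on $\mathbb R^E$ vanishes on all these vectors, because its first nonzero coefficient dominates. Therefore $W_i=Z\oplus\mathbb R^E$, where $Z\subseteq\mathbb R^V$ contains a positive vector $\zeta$.

Given a link $f$, choose $W_j\supseteq F_fW_i$. Then $W_j$ contains $Z$, $\delta_{f^+}$, and every $\delta_g$ with $g\ne f$. It also contains $A\zeta$, whose node part lies in $Z$ and whose $f$-coordinate is nonzero. Hence $\delta_f\in W_j$, so $W_j\supseteq W_i$ and $j=i$. Thus $\delta_{f^+}\in W_i$ for every $f$, and $W_i=\mathbb R^N$. ∎

### C. Relays

Just after a delivery on $e$, the state lies in the hyperplane $H_e=\{c_e=0\}$. A step from link $e$ to link $f$ is a *repeat* if $f=e$, and a *move* if $f^+=e^-$. A sequence of moves traces a walk backward through the graph, so any link can be reached from any other by moves.

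A word is a *relay from $e$* if its nonempty letters are singletons $\{e_1\},\{e_2\},\dots$ and, with $e_0=e$, each step from $e_{b-1}$ to $e_b$ is a repeat or a move. The *gap* $g_b\ge1$ is the number of rounds from delivery $b-1$ to delivery $b$. Delivery $0$ is placed in the round just before the word.

**Lemma 3.** *The map $M_w$ is injective on $H_e$ if and only if $w$ is a relay from $e$. If such a relay ends with the letter $\{f\}$, then $M_w:H_e\to H_f$ is an isomorphism, and in coordinate bases*
$$|\det M_w|=\Delta^{|w|}\prod_{\text{moves }b}\rho_{e_{b-1}}\big(a_{e_b^+}^{-g_b}-1\big).\tag{5}$$

*Proof.* A letter with two or more links has rank at most $N-2$. It therefore suffices to examine $F_fA^g:H_e\to H_f$ for $g\ge1$.

Append the vector $A^{-g}d_f$ to the coordinate basis of $H_e$. The resulting $N$ vectors have determinant $\pm\delta_e^\top A^{-g}d_f$. Apply $A^g$ to all of them, and then subtract multiples of $d_f$ from the first $N-1$ to bring them into $H_f$. This shows that
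$$\big|\det(F_fA^g|_{H_e})\big|=\Delta^g\,\big|\delta_e^\top A^{-g}d_f\big| .$$
By (2), the last factor is $1$ for a repeat, $\rho_e(a_{f^+}^{-g}-1)$ for a move, and $0$ otherwise. ∎

Although relays are very restricted, they suffice to read the whole state.

**Lemma 4.** *There is a relay $u$ from $e_*$, ending with $\{e_*\}$, such that $O_u$ is injective on $H_{e_*}$. For the word $v=\{e_*\}u$, the map $O_v$ is injective on $\mathbb R^N$.*

*Proof.* Let $U_e\subseteq H_e$ be the subspace on which all outputs of all relays from $e$ vanish. We first prove that $U_e=0$.

For a repeat or move from $e$ to $f$, each $F_fA^g$ with $g\ge1$ maps $U_e$ injectively into $U_f$. So all the $U_e$ have the same dimension. Let $\tilde U_e=\sum_{g\ge1}A^gU_e$. This space is $A$-invariant, and it contains $U_e$ because $A$ is invertible. Also $F_f\tilde U_e\subseteq U_f$ for every repeat or move.

Call $e$ *bad* if some vector of $U_e$ has $z_{e^-}\ne0$. Applying $A$ to that vector takes it out of $H_e$, so $\dim\tilde U_e>\dim U_e$. Every such $F_f$ then has a kernel on $\tilde U_e$, which means that $d_f\in\tilde U_e$. Put $\eta_j=(I-A)\delta_j$. Since $(A-I)d_f=\eta_{f^+}$, we obtain:

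(i) If $e$ is bad, then $\tilde U_e$ contains $\eta_{e^-}$ and $\eta_{e^+}$.

The vector $\eta_j$ is fixed by $F_f$ unless $f^-=j$, and in that case $F_f\eta_j$ has $z_j=1-a_j\ne0$. Hence:

(ii) If $\eta_j\in\tilde U_e$, then in any sequence of moves from $e$, the first link moved to whose sender is $j$ is bad.

Suppose bad links exist. Choose one, $e$, whose sender $i$ has the least distance to $o$. Then $i\neq o$, since $z_o$ vanishes on $U_e$. From $e$, move backward along a simple path from $o$ to $i$, and then backward along a shortest path from $i$ to $o$. The last link $f$ of this sequence is the first whose sender is $i$, so it is bad by (i) and (ii). Applying (i) and (ii) to $f$ gives a bad link with sender $f^+$. This node is closer to $o$ than $i$, a contradiction.

So no link is bad. Let $s\in U_e$ and $j\ne e^-$, and make moves from $e$ until the first link with sender $j$. None of these links enters $j$, so $z_j$ is only multiplied by a power of $a_j$, and it ends at zero. Thus $z=0$ on every $U_e$. For a move from $e$ to $f$, the vector $F_fs\in U_f$ has $z_{f^+}=c_f$. Hence $c_f=0$ and $s\in U_f$. It follows that $s$ lies in every $H_f$, so $s=0$.

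We now build $u$ in stages, each ending with a delivery. If a nonzero $s\in H_{e_*}$ has produced only zero outputs so far, its current image is nonzero by Lemma 3. Some continuation of the relay then detects it. After at most $N$ stages the kernel is trivial, and we finish with moves ending at $e_*$.

Finally, suppose $O_vs=0$. Then $F_{e_*}As=0$, so $As$ is a multiple of $d_{e_*}$. The first output gives $z_o=0$, so that multiple is zero. ∎

## V. Identifiability Analysis

We now compare two rooted networks, marking the objects of the second with primes. In Lemmas 5–7 we assume that, for some nonzero $\mu$ and $\mu'$,
$$\mu\mathcal B_T=\mu'\mathcal B'_T\quad\text{for all }T.\tag{6}$$
We name the networks so that $m'\le m$.

### A. Imitation of Relays

Call a round an *arrival* if some link into the root delivers in it. The next lemma shows that the second network imitates every relay of the first, using only finitely many changes of coordinates.

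**Lemma 5.** *We have $N=N'$, and there is a finite set $\mathcal L$ of linear maps with the following property. Let $w$ be a relay from $e_*$ ending with $\{e_*\}$. Then the second network has a relay $w'$, from some link $e'$ and ending with some $\{e''\}$, with the same length and the same arrivals as $w$. Moreover, there are isomorphisms $L_1:H_{e_*}\to H'_{e'}$ and $L_2:H_{e_*}\to H'_{e''}$ in $\mathcal L$ such that, on $H_{e_*}$,*
$$M'_{w'}L_1=L_2M_w,\qquad \delta_{o'}^\top L_2=\delta_o^\top.\tag{7}$$

*Proof.* For any word $W$, (6) shows that $\mathcal S$ is covered by the finitely many subspaces $O_W^{-1}(\operatorname{Im}O'_{W'})$ with $|W'|=|W|$. By Lemma 2, $\operatorname{Im}O_W\subseteq\operatorname{Im}O'_{W'}$ for some $W'$. Taking $W=v$ from Lemma 4 gives $N\le N'$, and symmetry gives equality.

Now take $W=vwu$, and split $W'=v'w'u'$ at the same places. Both images have dimension $N$, so $O_W=O'_{W'}L_0$ for an invertible $L_0$. Since $O_v=O'_{v'}L_0$ is injective, $L_0$ is determined by $v'$.

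The least ratio of the second output to a nonzero first output in $\mathcal B_1$ is $a_o$. Hence $a_o=a'_{o'}$. As a linear form in the initial state, $z_o[k+1]-a_oz_o[k]$ is nonzero exactly when round $k$ is an arrival, as one sees by evaluating it at a positive state. So $W$ and $W'$ have the same arrivals. In particular, the first and last letters of $v'$, and the last letter of $w'$, are nonempty.

The last $|u|+1$ outputs give
$$O_uM_wM_v=O'_{u'}M'_{w'}M'_{v'}L_0,\tag{8}$$
and the left side has rank $N-1$. Thus $v'$ begins with a singleton, and by Lemma 3 the rest of $v'w'$ is a relay from that link. Let $\{e'\}$ and $\{e''\}$ be the last letters of $v'$ and $w'$.

The maps $M_v$ and $M'_{v'}L_0$ both have rank $N-1$, so each has the same kernel as (8). Hence $L_1M_v=M'_{v'}L_0$ defines an isomorphism $L_1:H_{e_*}\to H'_{e'}$. By (8), $O'_{u'}$ maps $H'_{e''}$ injectively onto $O_u(H_{e_*})$. So $O'_{u'}L_2=O_u$ defines an isomorphism $L_2$. This gives the first identity in (7), and the first output gives the second.

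Finally, $L_1$ depends only on $v'$, and $L_2$ only on $(u',e'')$. The lengths of $v'$ and $u'$ do not depend on $w$. ∎

Fix a sequence of $h$ moves from $e_*$ back to $e_*$ that contains every link, and repeat it five times. This gives links $e_0,\dots,e_r$ with $r=5h$. For $t\in\mathbb R^r$, put
$$M(t)=F_{e_r}A^{t_r}\cdots F_{e_1}A^{t_1}.$$
When the $t_l$ are positive integers, this is the matrix of the relay $w(t)$ with gaps $t_l$.

Let $t$ run through a sequence of $r$-tuples of *primes* such that
$$t_1\to\infty,\qquad t_{l+1}/t_l\to\infty\quad(1\le l<r).\tag{9}$$
For each $t$, choose $w'(t)$, $L_1$ and $L_2$ as in Lemma 5. We pass to subsequences freely, so we may assume that $L_1$ and $L_2$ are fixed. The growth condition (9) implies the following.

**(G)** If a finite sum $\sum_i\gamma_i\prod_l\lambda_{il}^{t_l}$ with all $\lambda_{il}>0$ vanishes along a subsequence, then it vanishes for all $t\in\mathbb R^r$.

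To see this, combine the terms with equal bases. If any term remains, the one whose base vector is lexicographically largest, read from $l=r$ downward, dominates the others.

**Lemma 6.** *The number of moves in $w'(t)$ is bounded along the sequence.*

*Proof.* If the second graph is a directed ring, any $n'$ consecutive moves include an arrival, and there are at most $r$ arrivals. Assume from now on that it is not a ring.

We first bound a minor from below. For a move from $e$ to $f$, the map $A^\infty F_f$ sends $\mathbb R^E\cap H_e$ into $\mathbb R^E\cap H_f$. It is injective there, because the new value of $c_e$ is $\rho_e$ times the old value of $c_f$. Hence the limit of $M(t)$ has rank at least $m-1$ on $H_{e_*}$. By (7) and $m'\le m$, the largest minor of order $m'-1$ of $M'_{w'(t)}$ stays bounded away from zero in absolute value.

For an upper bound we use the relation between minors and noncolliding particles, as in [17]. Start $m'-1$ independent particles in distinct slots and move them by the successive factors $A'$ and $F_X$. Expand a minor by the Cauchy–Binet formula, and bound each determinant by the corresponding permanent. The absolute value of the minor is then at most the probability that the particles, started in its columns, never share a slot.

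Consider a stretch of the relay that begins with the round of a move and contains $n'+2$ moves. Let $p_0$ be the smallest link weight of the second network. We claim that, from any distinct positions, a collision occurs during the stretch with probability at least $p_0^{2n'+1}$.

Require each particle on a node to enter an outgoing buffer of our choice at the next application of $A'$. In the absence of a collision, exactly one buffer is vacant after each application of $A'$. From the second round on, it is the buffer of the link that delivered most recently. Thus a repeat carries no particle, and every move after the first carries one to its receiver. If that receiver has two or more outgoing links, one of them is occupied, and we send the particle there.

Such a receiver appears among any $n'$ consecutive moves. Otherwise these receivers, all of out-degree one, would either exhaust the nodes or contain a cycle with no exit, and the graph would be a ring. We have prescribed at most $2n'+1$ transitions, which proves the claim.

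A relay with $R$ moves therefore has all minors of order $m'-1$ bounded by $(1-p_0^{2n'+1})^{\lfloor R/(n'+2)\rfloor}$. So $R$ is bounded. ∎

The next step uses the unit equation theorem [18]: *if $\Gamma$ is a finitely generated multiplicative group of nonzero real numbers, then $u_1+\dots+u_s=1$ has only finitely many solutions in $\Gamma^s$ with no vanishing nonempty subsum.*

We apply it to a sequence of vanishing sums, each with the same number of terms from $\pm\Gamma$. Split each sum into minimal vanishing subsums. Along a subsequence the splitting is fixed, and by the theorem the ratio of any two terms in the same part is constant.

**Lemma 7.** *There are links $e'_0,\dots,e'_r$, each a move from its predecessor, and a permutation $\pi$ of $\{1,\dots,r\}$ such that, for every $t\in\mathbb R^r$,*
$$F_{e'_r}A'^{\,t_{\pi(r)}}\cdots F_{e'_1}A'^{\,t_{\pi(1)}}L_1=L_2M(t)\quad\text{on }H_{e_*}.\tag{10}$$
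*Here $L_1$ maps onto $H'_{e'_0}$, and $\pi$ preserves each of the five blocks $\{(i-1)h+1,\dots,ih\}$.*

*Proof.* By Lemma 6, we may assume that the list of moves of $w'(t)$ is fixed. We may also assume that the gap $g_b$ before each move is either constant or tends to infinity. Put $x_l=a_{e_l^+}^{t_l}$. For each move $b$ of $w'(t)$ with $g_b\to\infty$, put $x'_b=\alpha_b^{g_b}$, where $\alpha_b$ is the self-weight of its receiver.

Taking determinants in (7) and using (5) gives
$$\prod_l(1-x_l)-\gamma\prod_b(1-x'_b)=0.\tag{11}$$
The factors from constant gaps have been absorbed into $\gamma$. The numbers $\gamma$, $x_l$ and $x'_b$ all lie in one finitely generated group. Expand the products and apply the unit equation theorem as above.

All $x_l$ and $x'_b$ tend to zero, so $\gamma\to1$. The terms $1$ and $-\gamma$ are the only ones that do not tend to zero. They must form a part by themselves, so $\gamma=1$.

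Each term $x'_b$ has a positive sign, so its part contains a negative term. Hence $x'_b$ is a constant multiple either of a monomial in the $x_l$, or of a product of at least two of the $x'_{b'}$. In the second case, each factor is eventually larger than $x'_b$. Fix the order of the $x'_b$ along a subsequence, and use induction from the largest downward. We find that each $x'_b$ is a fixed positive multiple of a fixed nonconstant monomial in $x_1,\dots,x_r$.

By (G), equation (11) is now a polynomial identity. By unique factorization, each $1-x'_b$ is a product of some of the factors $1-x_l$. Since it has only two terms, it equals one of them. So the moves with growing gaps are in bijection with $\{1,\dots,r\}$, and $x'_b=x_l$ for corresponding indices.

For such a pair, $g_b/t_l=\log a_{e_l^+}/\log\alpha_b$ is a fixed positive rational number. Its denominator divides infinitely many different primes $t_l$, so it is an integer. Thus $g_b\ge t_l$. But the gaps of all deliveries in $w'(t)$ add up to $|w'(t)|=\sum_lt_l$. Therefore $g_b=t_l$ for every pair, and $w'(t)$ has no other deliveries.

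This proves (10) along the subsequence. By (2) and (G), it holds for all real $t$. Finally, $w(t)$ has an arrival after $t_1+\dots+t_{ih}$ rounds, so this number is also a sum of initial gaps of $w'(t)$. By (9), different subsets of the $t_l$ eventually have different sums. Hence $\pi$ preserves the blocks. ∎

### B. Recovery of the Network

Identity (10) holds even for gaps of length zero, which no run can realize. We use these values to finish the argument.

**Theorem 1.** *Run (1) on two rooted networks, each with a rich drop sequence and initial values of nonzero sum. If $\Omega_T=\Omega'_T$ for all $T$, then the rooted networks are isomorphic. In particular, they are isomorphic if $z_o[k]-z'_{o'}[k]\to0$.*

*Proof.* Lemma 1 gives (6), so Lemma 7 applies.

*Step 1: every block covers the second network.* In (10), set $t_l=0$ on block $i$ and $t_l=1$ elsewhere. On the right, that block becomes $F_E$, so by Lemma 3 the rank is $n$. On the left, the rank is $N-|S'_i|$, where $S'_i=\{e'_{(i-1)h},\dots,e'_{ih}\}$. Thus $|S'_i|=m\ge m'$. It follows that $S'_i=E'$, $m'=m$, and $n'=n$.

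*Step 2: the weight matrices are similar.* Setting $t=0$ gives $F_{E'}L_1=L_2F_E$. So $L_2$ restricts to an isomorphism $L:\mathbb R^V\to\mathbb R^{V'}$, and $F_{E'}L_1z=Lz$ for $z\in\mathbb R^V$.

From now on, only indices with $h<l\le4h$ may have $t_l\neq0$. By Step 1, on both sides of (10), all buffers are emptied before the first nonzero gap and after the last one. Taking a single nonzero gap $g$ gives
$$F_{E'}A'^{\,g}Lz=LF_EA^gz\qquad(z\in\mathbb R^V).\tag{12}$$
For $g=1$, this says that $P'L=LP$.

*Step 3: the links correspond.* Define the $n\times n$ matrices
$$R_e=p_e(P-I)\,\delta_{e^+}\delta_{e^-}^\top .$$
They are linearly independent. Indeed, suppose $\sum_e\gamma_eR_e=0$, and look at column $i$. The vector $\sum_{e^-=i}\gamma_ep_e\delta_{e^+}$ is a multiple of the positive Perron vector of $P$. Its $i$-th entry is zero, so it vanishes. In particular, each $R_e$ has rank one. The same holds for the matrices $R'_{e'}$.

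For $S\subseteq E$ and $z\in\mathbb R^V$, direct calculation gives
$$F_EAF_SAz=F_EA^2z+\sum_{e\in S}R_ez .$$
Set two gaps in (10) equal to one and the rest to zero, and subtract (12) with $g=2$. We obtain
$$L\Big(\sum_{e\in S}R_e\Big)L^{-1}=\sum_{e'\in S'}R'_{e'},$$
where $S$ and $S'$ are the nonempty sets of links delivered between the two gaps on the respective sides.

By choosing gaps that are consecutive on the right of (10), we can make $S$ any singleton. By choosing gaps that are consecutive on the left, we can make $S'$ any singleton, since $S'_3=E'$. So conjugation by $L$ sends each $R_e$ to a nonempty sum of matrices $R'_{e'}$, and its inverse sends each $R'_{e'}$ to a nonempty sum of matrices $R_e$. Composing the two and using linear independence shows that each sum has one term. Thus each $e$ has a partner $e'$ with $LR_e=R'_{e'}L$.

*Step 4: the similarity is a relabeling.* Comparing row spaces in the last identity shows that some row of $L$ is a nonzero multiple of $\delta_{e^-}^\top$. Every node is the sender of some link. Hence $L$ has exactly one nonzero entry in each row and each column.

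Since $\mathbf 1^\top LP=\mathbf 1^\top P'L=\mathbf 1^\top L$ and $P$ is irreducible, these entries are all equal. So $L$ is a multiple of a permutation matrix, and $P'=LPL^{-1}$ is a relabeling of $P$. By the second identity in (7), the relabeling sends $o$ to $o'$. ∎

For the weights used in [1], a node can settle on the right answer after finitely many rounds.

**Corollary 1.** *Assume uniform weights, $z[0]=\mathbf 1$, and independent drops with unknown probabilities. There is an estimate based only on $z_o[0],\dots,z_o[K]$ that almost surely equals the rooted graph, up to isomorphism, for all sufficiently large $K$.*

*Proof.* We have $z_o[k]\le n$, and $\limsup_k z_o[k]=n$ because $\delta_o\in\mathcal S$. So $\lceil\max_{k\le K}z_o[k]\rceil$ is eventually $n$.

There are finitely many rooted graphs on $n$ nodes. By Theorem 1 and Lemma 1, there is a $T$ for which their compact sets $\mathcal B_T$ are pairwise different. By the Borel–Cantelli lemma, each fixed word almost surely occurs within $[K/2,K]$ for all large $K$. The proof of Lemma 1 then shows that the set of observed windows in this interval converges to $n\mathcal B_T$ in Hausdorff distance. The node selects the nearest candidate. ∎

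### C. Recovery of the Drops and the Initial Values

For almost all weights, the observer can go further. Every function of the graph and the data that is invariant under relabeling is then determined at every node.

**Theorem 2.** *Consider two runs of the double iteration on rooted networks, each with a rich drop sequence and $z[0]=\mathbf 1$. Suppose the link weights of the first network are algebraically independent over $\mathbb Q$, as Lebesgue-almost all weights are. If*
$$(y_o[k],z_o[k])=(y'_{o'}[k],z'_{o'}[k])\quad\text{for all }k,$$
*then an isomorphism of the rooted networks carries every $X_k$ to $X'_k$ and carries $y[0]$ to $y'[0]$.*

*Proof.* Identify the networks by Theorem 1. For a given drop sequence, $z_o[k]$ is a polynomial in the link weights with integer coefficients. By algebraic independence, the two runs give the same polynomials, so we may substitute any values for the weights.

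We show that each link $e$ has the same delivery rounds in both runs, by induction on the distance from $j=e^+$ to $o$. Put $i=e^-$, and let $Q$ be a shortest path from $j$ to $o$, which is empty if $j=o$. The claim already holds for the links of $Q$. Make the following substitutions.

- Links outside $Q\cup\{e\}$ get weight zero.
- The one or two links of $Q\cup\{e\}$ leaving $i$ get weight $\beta(1-\alpha)$, with $\beta=1$ or $\beta=1/2$ respectively. Thus $a_i=\alpha$.
- The remaining links of $Q$, say $b$ in number, get weight $\theta$.

Write $z_o[k]$ as a sum over particle trajectories. Those that avoid $e$ contribute equally in the two runs. A trajectory that uses $e$ must traverse all of $Q$ after its last use of $e$, so its weight is divisible by $\theta^b$. Entering $i$ earlier costs another factor $\theta$. Hence such a trajectory affects the coefficient of $\theta^b$ only if it starts at $i$, waits there, and uses $e$ once.

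Let $\lambda(t)$ be one plus the last round before time $t$ in which $e$ delivers, with $\lambda(t)=0$ if there is none. The trajectories just described contribute
$$\sum_t\beta\big(1-\alpha^{\lambda(t)}\big)\,\omega_k(t;\alpha)$$
to that coefficient. For $j\neq o$, $\omega_k(t;\alpha)$ is the coefficient of $\theta^b$ in the total weight of the continuations that leave $j$ in round $t$, avoid $e$, and are at $o$ at time $k$. For $j=o$, it is the indicator of $t=k$.

The polynomial $\omega_k(t;\alpha)$ is the same in both runs, and $\omega_k(t;0)\ge0$. For each $t$, the value $\omega_k(t;0)$ is positive for some $k$: take the arrival time of a particle that leaves every node of $Q$ at once. Equality of the two runs gives
$$\sum_t\big(\alpha^{\lambda'(t)}-\alpha^{\lambda(t)}\big)\,\omega_k(t;\alpha)=0\quad\text{for all }k.\tag{13}$$

Suppose $t_0$ is the first round in which the runs differ on $e$, say with $e\in X_{t_0}\setminus X'_{t_0}$. The terms of (13) with $t\le t_0$ vanish. For $t>t_0$ we have $\lambda(t)>t_0$ and $\lambda'(t)\ge\lambda_0$, where $\lambda_0=\lambda'(t_0+1)\le t_0$. So the coefficient of $\alpha^{\lambda_0}$ in (13) is at least $\omega_k(t_0+1;0)$. This is positive for some $k$, a contradiction. Hence $X_k=X'_k$ for all $k$.

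The initial vector $y[0]-y'[0]$ now produces zero output under the common drop sequence. The word $v$ of Lemma 4 begins at some time $k_0$, so the corresponding state at that time is zero. The node-to-node block of the transition matrix up to time $k_0$ has a determinant that is an integer polynomial in the link weights. This polynomial equals one when all link weights are zero, so it is nonzero at algebraically independent weights. Therefore $y[0]=y'[0]$. ∎

## VI. Statistical Moments Analysis

The preceding proofs rely on rare drop patterns. This section asks what can be learned from moments, the tool used in [1]. Throughout, drops are independent and $z[0]=\mathbf 1$.

### A. Network Size from Second Moments

Let $f$ be a link into $o$, and put $q=q_f$. Node $o$ sees the indicator $x[k]$ of $f\in X_k$ and the received increment $g[k]=\tau_f[k]-\tau_f[k-1]$. Define
$$\bar z=\lim_k\mathbf E\,z_o[k],\qquad \bar g=\lim_k\mathbf E\,g[k],\qquad \chi=\lim_k\sum_{t\ge1}\operatorname{Cov}\big(x[k],z_o[k+t]\big).$$
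The mean matrix $C=\mathbf E[F_{X_k}A]$ is column stochastic and primitive. Let $\nu$ be its stationary probability vector. Let $t_{\rm mix}$ be the least $t$ for which every column of $C^t$ is within $1/2$ of $\nu$ in $\ell_1$.

**Theorem 3.** *For any network with independent drops and $z[0]=\mathbf 1$, these limits exist and are positive, and*
$$n=\frac{(1-q)\,\bar g\,\bar z}{q\,\chi}.\tag{14}$$
*Let $\eta=\min\{q,1-q,\bar g,\bar z,\chi\}$. From five empirical averages over $K$ rounds, and with no knowledge of the parameters, node $o$ obtains $n$ exactly with probability at least $1-\varepsilon$, once $K$ exceeds a universal polynomial in $n$, $t_{\rm mix}$, $1/\eta$ and $\log(1/\varepsilon)$.*

*Proof.* Since $\mathbf E\,s[k]\to n\nu$, we have $\bar z=n\nu_o$ and $\bar g=qn\,\delta_f^\top A\nu>0$. The indicator $x[k]$ is independent of $s[k]$ and of the other links, so
$$\mathbf E\big[(x[k]-q)\,s[k+1]\big]=(1-q)\,\mathbf E g[k]\;(\delta_o-\delta_f).$$
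Each later round multiplies this vector by $C$. Also $q(\delta_o-\delta_f)=(C-I)\delta_f$. With $W[k]=\sum_{t=1}^Tz_o[k+t]$, the sum therefore telescopes:
$$\operatorname{Cov}(x[k],W[k])=\frac{1-q}{q}\;\mathbf E g[k]\;\delta_o^\top C^T\delta_f .\tag{15}$$
Letting $T$ and $k$ tend to infinity gives $\chi=(1-q)\bar g\,\nu_o/q$, which is (14).

For the estimate, split time into $B$ blocks of length $2T$. At the midpoint $k$ of each block, record
$$x[k],\quad g[k],\quad z_o[k],\quad W[k],\quad x[k]W[k].$$
All five lie in $[0,nT]$. Use their averages to estimate $q$, $\bar g$, $\bar z$ and the covariance (15). Substitute these into (14) and round to the nearest integer.

Every column of $C^T$ is within $\epsilon_T=2^{1-\lfloor T/t_{\rm mix}\rfloor}$ of $\nu$ in $\ell_1$. Put $\xi=\eta/(60n^2T)$, and suppose that
$$nT\epsilon_T\le\xi/2,\qquad B\ge 2n^2T^2\xi^{-2}\log(10/\varepsilon).\tag{16}$$
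Given the past at the start of a block, each recorded quantity has conditional mean within $nT\epsilon_T$ of its limiting mean. By the Azuma–Hoeffding inequality, all five averages are within $\xi$ of their limiting means with probability at least $1-\varepsilon$.

On this event, (15) and $\bar g/q\le n$ show that the estimate of $\chi$ has error at most $(nT+2)\xi+n\epsilon_T\le\eta/(20n)$. Each of the five factors in (14) then has relative error at most $1/(20n)$. The estimate of $n$ is therefore off by less than $1/2$.

Finally, take $T=\lfloor K^{1/6}\rfloor$ and $B=\lfloor K/(2T)\rfloor$. Both conditions in (16) hold once $K$ exceeds a polynomial in the stated quantities. ∎

**Remark 1.** Formula (14) has a simple reading. A drop delays a known amount of mass, and the long-run effect on the observer's running sum is proportional to its share $\nu_o$ of that mass. Its mean iterate is $n\nu_o$, so the ratio of the two gives $n$. Multiplying the consensus value by $n$ then gives the sum of the data.

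### B. Insufficiency of Moments of Bounded Order

The graph itself is harder to obtain than its size. We use the theorem of Cai, Fürer and Immerman [19], in its uncolored form (see [20]): *for every $K$, there are two nonisomorphic undirected graphs with $O(K)$ vertices that satisfy the same sentences of first-order logic with counting quantifiers and $K$ variables.*

**Theorem 4.** *For every $r$, there are two nonisomorphic, connected, bidirectional rooted graphs with $O(r)$ nodes with the following property. Under uniform weights, $z[0]=\mathbf 1$, and independent drops with any common probability, the moments*
$$\mathbf E\big[z_o[k_1]\cdots z_o[k_l]\big],\qquad l\le r,\quad k_1,\dots,k_l\ge0,$$
*are the same in the two graphs.*

*Proof.* Take the two graphs for $K=4r$, and add to each a root adjacent to all vertices. The results are nonisomorphic. They remain equivalent in the counting logic, because a winning strategy in the associated pebble game extends by matching the two roots.

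Let $l$ particles move independently, conditionally on the same drops. Together they form a Markov chain with transition matrix $\mathbf E[(F_{X_k}A)^{\otimes l}]$. The moment in question is the sum, over all $l$-tuples of starting nodes, of the probability that particle $i$ is at $o$ at time $k_i$ for every $i$.

Encode node $j$ as $(j,j)$ and buffer $e$ as $(e^-,e^+)$. A configuration is then a tuple $\mathbf u$ of $2l$ vertices. The *type* of a tuple is the set of $K$-variable counting formulas that it satisfies. The transition probability from $\mathbf u$ to $\mathbf v$ depends only on equalities, adjacencies and degrees. Hence it depends only on the type of $(\mathbf u,\mathbf v)$.

Since $4l\le K$, the number of tuples $\mathbf v$ for which $(\mathbf u,\mathbf v)$ has a given type depends only on the type of $\mathbf u$, in the same way for both graphs. By backward induction on time, the probability above is the same function of the starting type in both graphs. The two graphs also have equally many starting tuples of each type. ∎

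By Theorem 1, a single infinite trajectory almost surely distinguishes these two graphs, although none of the listed moments does.

## VII. Concluding Remarks

In running-sum ratio consensus with reliable self-updates and rich drops, the fluctuations that cancel in the ratio carry a complete description of the network to every node. For almost all weights, the two iterations also carry the drop history and the data. In these settings, packet losses provide no information-theoretic concealment from a participant with an exact and unlimited record.

Three questions remain open. First, we have no bound on the time needed to recover the full graph; Theorem 4 only shows that moments of bounded order cannot always do it. Second, when self-packets can also be dropped, Lemma 3 no longer describes the words of maximal rank, so that model needs a different argument. Third, for weights that are not generic, we do not know whether the delivery probabilities of distant links are always identifiable.
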